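# The Canadian Traveler Problem with Location-Dependent Sensing Is NP-Hard to Approximate within $n^{1-\varepsilon}$ on Disjoint Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Canadian Traveler Problem (CTP) with remote sensing, an agent crosses a graph whose edges are blocked independently at random, and it may pay to learn the status of distant edges. Bnaya, Felner and Shimony gave an optimal policy for disjoint paths without sensing. When sensing is available, that policy is still within a factor $O(n)$ of optimal, where $n$ is the number of edges. We show that the exponent in this guarantee is best possible if sensing costs may depend arbitrarily on the agent's location. For every $\varepsilon>0$, approximating the optimal expected cost within $n^{1-\varepsilon}$ is NP-hard, even on disjoint paths of $O(1/\varepsilon)$ edges each. Unless NP = RP, no polynomial-time agent achieves that ratio. Two uncertain edges per path already give hardness $n^{1/2-\varepsilon}$. In the same model we show, unconditionally, that deterministic policy graphs of polynomial size can lose a factor $\Omega(n/\log^5 n)$.

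## 1 Introduction

A navigating agent that can inspect a distant road can avoid a wasted trip. Bnaya, Felner and Shimony [2009] modeled this by adding priced *remote sensing* actions to the Canadian Traveler Problem. They solved disjoint paths without sensing, solved some special cases with sensing, and proposed heuristics for general graphs. As future work they suggested extending the disjoint-path results, and using larger policies to get closer to the optimum.

In this paper we determine how far such extensions can go in the worst case. We work in their general model, where the cost of sensing an edge depends on where the agent stands.

Our main result concerns disjoint paths with at most $r$ uncertain edges each. For every fixed $r\ge2$ and $\varepsilon>0$, the optimal expected cost is NP-hard to approximate within $n^{1-1/r-\varepsilon}$. Ignoring the sensor gives ratio $O(n)$. Thus the worst-case exponent achieved by their no-sensing policy cannot be improved by any efficient agent, unless NP = RP.

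We then consider policy size. On some disjoint-path instances, every deterministic policy graph with $S$ nodes is a factor $\Omega\big(n/(\log^4 n\,\log(nS))\big)$ from optimal, however long it takes to compute.

## 2 The Canadian Traveler Problem with sensing

An instance is an undirected graph $G=(V,E)$ with $n=|E|$, a source $s$ and a target $t$. Edge $e$ has weight $w(e)$ and is blocked with known probability $p(e)$. Blockages are independent and are fixed before the agent starts. An edge is *uncertain* if $0<p(e)<1$.

At a vertex $v$ the agent sees the incident edges for free (*local sensing*). It may move along a traversable edge $e$ at cost $w(e)$, or learn the status of any edge $e$ at cost $SC(v,e)$. The run ends at $t$. We write OPT for the minimum expected sum of travel and sensing costs.

In a *disjoint-path* instance, $G$ consists of $m$ paths from $s$ to $t$ that share no other vertex. As in [Bnaya *et al.*, 2009], one of them is a *default edge* $(s,t)$ that is never blocked. A path is *clear* if all its edges are traversable.

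The following informal example shows the mechanism we use. Take somewhat more than $z^2$ short paths, each with two edges that are traversable with probability $1/z$. One observation post overlooks all the first edges, and another overlooks all the second edges. An agent that visits both posts can walk straight to a clear path. An agent that visits only one must try about $z$ paths. The family therefore behaves like an AND gate that can be bypassed at price $z$. If its paths lead to further posts, gates can be wired into a circuit.

This gate spends $z^2$ paths to obtain price $z$. With $r$ uncertain edges per path, $z^r$ paths give price $z^{r-1}$, but only against an agent that knows at most one of the $r$ edges. To approach exponent 1, we need circuits that remain sound when every AND gate fires as soon as *two* of its $r$ arguments do. We also need expensive gates to be few.

### 2.1 Related work

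CTP is due to Papadimitriou and Yannakakis [1991]. The closest work to ours is [Fried *et al.*, 2013]. They prove that CTP is PSPACE-complete on general graphs, and that CTP with location-dependent sensing is NP-hard to solve exactly on disjoint paths. The latter is the strongest published bound for our setting that we know of. Their gaps are small, and they leave approximability open. We borrow from their reduction the use of dead-end paths as observation posts, including a post that lies behind uncertain edges. Lee and Ornik [2026] study heuristics for a related model with vantage points.

As Fried *et al.* note, the backtracking strategy of [Westphal, 2008] gives ratio $O(n)$ on all graphs. That bound compares against the shortest traversable path, so it also holds when sensing is allowed. Our exponent is therefore optimal for general graphs too.

Our reduction starts from a gap for the minimum number of inputs that satisfy a monotone circuit. Dinur and Safra [2004] proved a gap of $2^{\log^{1-o(1)}n}$ for that problem. We need a different gap and prove it in full, using three earlier ideas:

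- Umans [1999] encoded witnesses by neighborhoods in a disperser, for circuits that may contain negations.
- Marx [2013] took a conjunction over a family of hash functions; see also [Guruswami *et al.*, 2026].
- Alekhnovich and Razborov [2008] amplified a gap by composing a circuit with itself.

Gates that fire on two out of $r$ arguments are familiar from secure multiparty computation [Hirt and Maurer, 2000; Kozachinskiy and Podolskii, 2020].

Our policy-size bound rests on multiparty set disjointness under product distributions, for which Dershowitz *et al.* [2021] proved nearly tight bounds. We include a short proof of the variant we use.

## 3 Theoretical results

### 3.1 Disjoint paths without sensing

Theorem 1 of [Bnaya *et al.*, 2009] gives, in polynomial time, a policy for disjoint paths that is optimal among those that never sense remotely.

**Lemma 1** *On $m$ disjoint paths, with any sensing costs, that policy has expected cost at most $(2m-1)\,\mathrm{OPT}$.*

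**Proof:** It is no worse than trying the paths in order of length and returning to $s$ after each failure. If the shortest clear path has length $L$, there are at most $m-1$ failures, each costing at most $2L$. Every policy pays at least $L$. □

The rest of this section proves a lower bound with the same exponent.

### 3.2 Circuits with loose gates

Fix $r\ge2$. An *$r$-circuit* is an acyclic circuit with one output and three kinds of nodes:

- inputs;
- OR gates with any number of arguments, where an empty OR is 0;
- AND gates with exactly $r$ argument *slots*, where one node may fill several slots.

We identify an assignment with its set of true inputs. The *strict* evaluation is the usual one. In the *loose* evaluation, an AND gate is 1 when at least two of its slots are 1. For $r=2$ the two agree, and we write longer conjunctions as binary trees. The size $|H|$ of a circuit $H$ counts its nodes and wires.

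We use two published constructions.

**Fact A** [Guruswami *et al.*, 2009] *Fix $\alpha>0$ and $0<\delta<1$. For all $2\le k\le N$ there is a map $\Gamma:[N]\times[d]\to[M]$, computable in time polynomial in $\log N$, with*
$$d=O\big((\log N\log k)^{1+1/\alpha}\big),\qquad M\le d^2k^{1+\alpha},$$
*such that $|\Gamma(U\times[d])|\ge(1-\delta)d|U|$ whenever $|U|\le k$.*

**Fact B** [Kozachinskiy and Podolskii, 2020, Theorems 1 and 3] *Fix $r\ge3$. In time polynomial in $d$, one can build a circuit on $(r-1)d+1$ variables that outputs 1 exactly when at least $d+1$ of them are 1. It uses only "at least 2 out of $r$" gates, and no constants.*

Fact B also holds for $r=2$, by a binary tree.

Let $\varphi$ be a CNF formula of length at most $\ell$, viewed as a function of $\ell$ variables. We take $\ell$ to be a sufficiently large power of two.

**Lemma 2** *Given $\varphi$ and an integer $1\le J<2^{\ell-1}$, one can build in time $\mathrm{poly}(\ell,J)$ a 2-circuit $C$ such that:*

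*(a) if $\varphi$ is satisfiable, $C$ accepts a set of $O(\ell^5)$ inputs;*

*(b) otherwise, $C$ accepts no set of at most $J$ inputs.*

**Proof:** Apply Fact A to $\{0,1\}^\ell$ with $\alpha=1$, $\delta=1/2$ and $k=2J+1$. Then $d=O(\ell^4)$. The inputs of $C$ are the pairs in $[\ell]\times[M]$. For a string $x$ of length $i\in[\ell]$, put
$$\mathrm{tag}(x)=\{(i,\Gamma(x0^{\ell-i},c)):c\in[d]\}.$$
For an input set $T$, let $L_i$ be the set of strings of length $i$ all of whose nonempty prefixes have their tags inside $T$.

Suppose $|T|\le J$. Then $|L_i|\le2J$, because the tags of $2J+1$ strings of length $i$ cover more than $J$ inputs. Read strings as binary numbers, and let $P$ be the set of the first $2J^2\ell^2+1$ primes. At most $2J^2\ell$ pairs of distinct strings lie in a common $L_i$, and the difference of each pair has fewer than $\ell$ prime factors. So some $q\in P$ is *good for $T$*: reduction modulo $q$ is injective on every $L_i$.

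The circuit stores each $L_i$ in a hash table. A *register* $R$ of length $i$ consists of nodes $R[j,b]$ for $j\in[i]$ and $b\in\{0,1\}$. It *holds* $x$ if $R[j,b]=1$ exactly when $x_j=b$. It is *empty* if all its nodes are 0.

Any Boolean circuit $f$ on $i$ bits can be applied to a register. Eliminate constants using $x_1$ and $\neg x_1$, push negations to the inputs, and read the literal "$x_j=b$" from $R[j,b]$. This gives a monotone circuit $f(R)$ of proportional size. It equals $f(x)$ when $R$ holds $x$, and 0 when $R$ is empty.

For each $q\in P$ we build separate registers $R_{i,h}$ of length $i$, for $i\in[\ell]$ and $h\in\mathbb Z_q$. Let $R_{1,h}[1,b]$ be the conjunction of $\mathrm{tag}(b)$ if $h\equiv b$, and 0 otherwise. For $i<\ell$, let $f_{i,b,c,u}(x)$ test whether $\Gamma(xb0^{\ell-i-1},c)=u$, and define
$$Q_{i,h,b}=\bigwedge_{c\in[d]}\ \bigvee_{u\in[M]}\big(f_{i,b,c,u}(R_{i,h})\wedge(i+1,u)\big),$$
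$$R_{i+1,h'}[j,b']=\bigvee_{(h,b):\,2h+b\equiv h'}\big(Q_{i,h,b}\wedge R_{i,h}[j,b']\big)\qquad(j\le i),$$
$$R_{i+1,h'}[i+1,b]=\bigvee_{h:\,2h+b\equiv h'}Q_{i,h,b}.$$
The output is $\bigwedge_{q\in P}\bigvee_{h\in\mathbb Z_q}\varphi(R_{\ell,h})$. The construction takes time $\mathrm{poly}(\ell,J)$.

(a) Let $x$ satisfy $\varphi$, and let $T$ be the union of the tags of its nonempty prefixes. Then $|T|\le\ell d$. Fix any $q\in P$. By monotonicity and induction on $i$, the register indexed by the residue of $x_1\cdots x_i$ has $R[j,x_j]=1$ for all $j\le i$. Hence the output is 1.

(b) Let $|T|\le J$ and let $q$ be good for $T$. We claim that $R_{i,h}$ holds the member of $L_i$ with residue $h$, and is empty if there is none. This is clear for $i=1$.

Given the claim for $i$, we have $Q_{i,h,b}=1$ exactly when $R_{i,h}$ holds some $x$ with $xb\in L_{i+1}$. The residue of $xb$ is $2h+b$. Since $q$ is good, at most one such pair $(h,b)$ contributes to each $h'$, and it writes $xb$ into $R_{i+1,h'}$. This proves the claim. As $\varphi$ is unsatisfiable, the conjunct for $q$ is 0. □

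Next we make the circuit withstand loose evaluation. The key observation is that any two of the $r$ ways of deleting one entry from an $r$-tuple together retain all its entries.

**Lemma 3** *Given a 2-circuit $C$ with input set $I$, one can build in polynomial time an $r$-circuit $C'$ with input set $I^{r-1}$ such that:*

*(a) if $C$ accepts $T$, then $C'$ strictly accepts $T^{r-1}$;*

*(b) if $C'$ loosely accepts $Z$, then $C$ accepts the set of all entries of tuples in $Z$.*

**Proof:** List the gates of $C$ in topological order as $g_1,\dots,g_k$, and put $I_i=I\cup\{g_1,\dots,g_i\}$. We define a node $O_i(\tau)$ for each $\tau\in I_i^{r-1}$. The nodes $O_0(\tau)$ are the inputs of $C'$.

For $i\ge1$ and $u\in I_{i-1}^r$, let $A_i(u)$ be the AND gate whose $j$th slot is $O_{i-1}(u\text{ with entry }j\text{ deleted})$. We say that $u$ *yields* each of its own entries. It also yields $g_i$ if its entries include one argument of $g_i$ (when $g_i$ is an OR) or both arguments (when $g_i$ is an AND).

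Let $O_i(\tau)$ be the OR of all $A_i(u)$ such that $u$ yields every entry of $\tau$. The output is $O_k(o,\dots,o)$, where $o$ is the output of $C$.

(a) Call a node of $C$ true if it is 1 on $T$. We show by induction on $i$ that $O_i(\tau)$ is strictly 1 whenever all entries of $\tau$ are true. If $g_i$ does not occur in $\tau$, collect the entries of $\tau$. Otherwise collect the at most $r-2$ other entries, together with one or two true arguments that make $g_i$ true. Pad the collection by repetition to an $r$-tuple $u$. Then $u$ yields every entry of $\tau$, and all slots of $A_i(u)$ are 1 by induction.

(b) Now call a node of $C$ true if it is 1 on the set of entries of $Z$. We show by induction that if $O_i(\tau)$ is loosely 1, then all entries of $\tau$ are true. Some argument $A_i(u)$ of $O_i(\tau)$ has two slots equal to 1. These slots cover all entries of $u$, so those entries are true by induction. Hence every node that $u$ yields is true. □

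Passing to tuples greatly increases the number of inputs. A second expander reduces it again, until any wrongly accepted set must be nearly as large as the whole input set.

**Lemma 4** *Fix $0<\gamma<1$, and let $a=\lceil6/\gamma\rceil$ and $K=\ell^{a(r-1)}$. In time polynomial in $\ell$ one can build an $r$-circuit $H$ with at most $K^{1+\gamma}$ inputs such that:*

*(a) if $\varphi$ is satisfiable, $H$ strictly accepts a set of at most $K^\gamma$ inputs;*

*(b) otherwise, every set that $H$ loosely accepts has at least $K$ inputs.*

**Proof:** Take $C$ from Lemma 2 with $J=2r^2K$, adding unused inputs if needed so that it has at least $2rK$. Take $C'$ from Lemma 3. Apply Fact A to the inputs of $C'$, with $\alpha=\gamma/2$, $\delta=1/(2r)$ and $k=2rK$. This time $d$ is polylogarithmic in $\ell$, so
$$M\le d^2(2rK)^{1+\gamma/2}\le K^{1+\gamma}.$$

The inputs of $H$ are $[M]$. Replace each input $z$ of $C'$ by the circuit of Fact B, with its gates read as AND gates. For each $c\in[d]$, feed $\Gamma(z,c)$ to $r-1$ of its variables. Feed $\Gamma(z,1)$ to the one remaining variable.

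(a) If all $\Gamma(z,c)$ are 1, then $z$ is strictly 1. By Lemmas 2(a) and 3(a), it suffices to set $d\cdot O(\ell^{5(r-1)})\le\ell^{6(r-1)}\le K^\gamma$ inputs.

(b) Let $|T|<K$, and let $Z$ be the set of $z$ that are loosely 1 on $T$. Suppose $z\in Z$ has $\sigma$ indices $c$ with $\Gamma(z,c)\in T$. Fact B gives $(r-1)\sigma+1\ge d+1$, so $\sigma\ge d/r$.

If $Z$ had a subset $U$ of size $2rK$, then
$$\Big(1-\frac1{2r}\Big)d|U|\le|\Gamma(U\times[d])|\le|T|+\Big(1-\frac1r\Big)d|U|.$$
This gives $|T|\ge dK$, a contradiction. So $|Z|<2rK$, and the tuples in $Z$ have at most $J$ entries in total. By Lemmas 3(b) and 2(b), $H$ does not loosely accept $T$. □

### 3.3 Pricing the gates

A traveler can bypass any gate by trial and error, so we give each gate a price. We stack copies of $H$ so that, as prices rise, the number of gates falls at nearly the same rate.

Let $H_0$ be a single input. Let $H_j$ be a copy of $H$ in which each input is replaced by the output of its own copy of $H_{j-1}$. The gates of this top copy of $H$ have *level* $j$, and the inputs at the bottom have level 0. Fix a constant $D\ge1$, and put $F=H_D$ and $W=K^D$.

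A *key* is an input or an AND gate of $F$. A key of level $j$ has *price* $K^j$. For a node $v$, let $\mathrm{keys}(v)=\{v\}$ if $v$ is a key. If $v$ is an OR gate, let $\mathrm{keys}(v)$ be the union of these sets over its arguments. In either evaluation, $v$ is 1 exactly when some member of $\mathrm{keys}(v)$ is 1. We call the members of $\mathrm{keys}(\text{output of }F)$ *final*.

A *derivation* is a sequence of distinct keys that ends in a final key and has the following property: for each slot $v$ of each AND gate in the sequence, some member of $\mathrm{keys}(v)$ occurs earlier.

Given a set $X$ of keys, evaluate $F$ loosely, with the members of $X$ fixed to 1 regardless of their arguments and all other inputs set to 0. We say that $X$ *forces* the nodes that evaluate to 1.

**Lemma 5** *(a) If $\varphi$ is satisfiable, there is a derivation of length at most $(D+1)|H|W^\gamma$.*

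*(b) Otherwise, every set that forces the output of $F$ has total price at least $W$.*

**Proof:** (a) Let $T$ be the set from Lemma 4(a). Select the top copy of $H$, and in each selected copy recursively select the subcircuits attached to $T$. Set exactly the selected inputs of $F$ to 1, and evaluate strictly.

Unselected subcircuits are 0 throughout, and every selected copy outputs 1. At most $K^{\gamma(D-j)}\le W^\gamma$ copies are selected at level $j$. List the true keys in topological order, and stop at the first final one.

(b) We show by induction that forcing the output of a copy of $H_j$ requires price at least $K^j$ inside that copy. For $j=0$ the input itself must be in $X$. For $j\ge1$, we are done if $X$ contains an AND gate of the top copy of $H$. Otherwise, by Lemma 4(b), at least $K$ disjoint copies of $H_{j-1}$ have their outputs forced. Each requires price at least $K^{j-1}$. □

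### 3.4 CTP with sensing on disjoint paths

We now turn $F$ into a CTP instance. Let $\rho_j=\ell^{-aj}$, so that $\rho_j^{\,r-1}=K^{-j}$. The graph consists of the following disjoint paths.

1. There is a default edge of weight $W$.
2. Each input $g$ of $F$ has one path $(s,v,t)$. The vertex $v$ is the *post* of $g$.
3. Each AND gate $g$ of level $j$ has $\ell\rho_j^{-r}$ paths of the form $(s,v_0,\dots,v_r,t)$. On each of them, the edge $e_i=(v_{i-1},v_i)$ is traversable with probability $\rho_j$, for $i\in[r]$. The vertex $v_r$ is a post of $g$.

All other edges are surely traversable. The edge from a post of $g$ to $t$ has weight 1 if $g$ is final, and weight $W$ otherwise. All remaining edges have weight 1.

Let $e_i$ lie on a path of $g$, and let $v$ be the $i$th slot of $g$. Sensing $e_i$ costs $1/n$ from any post of any member of $\mathrm{keys}(v)$. Every other remote sensing action costs $W$.

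**Algorithm 1** Following a derivation

```
for each key g of the derivation, in order
    if no path of g is clear, take the default edge and stop
    walk along a clear path of g to its post
    if g is final, move to t and stop
    sense every unsensed edge that costs 1/n from here
    return to s
endfor
```

**Lemma 6** *If there is a derivation of length $y$, then $\mathrm{OPT}\le2(r+2)y+1+yWe^{-\ell}$.*

**Proof:** When Algorithm 1 comes to $g$, it has already sensed every uncertain edge on the paths of $g$, so it can be carried out. Each round trip costs at most $2(r+2)$, and all sensing together costs at most 1. A gate of level $j$ has no clear path with probability $(1-\rho_j^r)^{\ell\rho_j^{-r}}\le e^{-\ell}$. □

**Lemma 7** *Suppose that every set forcing the output of $F$ has price at least $W$. Then every policy, even a randomized one, has expected cost at least $W$. Moreover, for $0\le B<W$, its cost is at most $B$ with probability at most $B/W$.*

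**Proof:** Every action costs at least $1/n$, so a run that never reaches $t$ has infinite cost. Cut each run just before its first action of cost $W$, if it has one. The following definitions refer to the cut run.

An *entry* is a step from $s$ onto a path not visited before. Each entry costs 1. A key is *reached* once a clear path of that key has been entered. The agent can stand on a post of $g$ only after $g$ is reached.

An entry onto a path of $g$ is *blind* if $g$ is an input, or if at least $r-1$ slots $v$ of $g$ have no previously reached member of $\mathrm{keys}(v)$. If the $i$th entry takes place, is blind, and is onto a clear path of a key $g$, let $Y_i$ be the price of $g$ and put $g$ into a set $X$. Otherwise let $Y_i=0$.

*Every reached key is forced by $X$.* This follows by induction on the entries. A key reached by a blind entry is in $X$. Any other reached key has at least two slots that are forced through keys reached earlier.

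If the cut run arrives at $t$, it does so along a clear path of a final key. Then $X$ forces the output, and so
$$\sum_iY_i\ge W.\tag{1}$$

*Each entry earns at most 1 in expectation.* Condition on the policy's random choices, on all its observations before the $i$th entry, and on the status of all edges of previously entered paths. This information determines whether the entry takes place, which path it uses, and whether it is blind. It is obtained by revealing edges adaptively, so the unrevealed edges keep their independent prior distributions.

Suppose the entry is blind and its key has level $j\ge1$. The path is new, and for at least $r-1$ of its uncertain edges no post visited so far offers sensing at cost below $W$. These edges are unrevealed. So the path is clear with conditional probability at most $\rho_j^{r-1}=K^{-j}$, which is the reciprocal of its key's price. At level 0 the price is 1. In both cases,
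$$\mathbb E[Y_i]\le\Pr[\text{the }i\text{th entry takes place}].\tag{2}$$

For the first claim, we may assume that the expected cost is finite. Let $\theta$ be the probability that no action of cost $W$ is taken. By (1) and (2), the expected number of entries is at least $\theta W$. The expected cost is therefore at least $\theta W+(1-\theta)W=W$.

For the second claim, a run of cost at most $B<W$ is not cut and has at most $B$ entries. By (1) it satisfies $\sum_{i\le B}Y_i\ge W$. By (2) and Markov's inequality, this has probability at most $B/W$. □

Combining Lemmas 5, 6 and 7 gives the main result.

**Theorem 1** *Fix $r\ge2$ and $0<\varepsilon<1/4$. Consider disjoint-path instances with $n$ edges in which:*

- *each path has at most $r+2$ edges, of which at most $r$ are uncertain;*
- *the default edge has weight $W$, where $n^{1-1/r-\varepsilon}\le W\le n$;*
- *every weight is $1$ or $W$, and every sensing cost $SC(v,e)$ is $1/n$ or $W$.*

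*It is NP-hard to distinguish instances with $\mathrm{OPT}\le n^\varepsilon$ from instances with $\mathrm{OPT}=W$.*

**Proof:** Put $\kappa=r/(r-1)$ and $\gamma=\min\{\varepsilon/3,1/r\}$, so that $1+\gamma\le\kappa$. The size of $H$ is bounded by a polynomial in $\ell$ that does not depend on $D$. We can therefore choose the constant $D$ so that $\ell|H|\le K^{\gamma D}=W^\gamma$.

Level $j\ge1$ has at most $K^{\kappa(D-j)}$ copies of $H$, and each of its AND gates has $\ell K^{\kappa j}$ paths. So this level contributes at most
$$(r+2)\,\ell|H|\,K^{\kappa D}\le(r+2)W^{\kappa+\gamma}$$
edges. Level 0 contributes at most $2W^\kappa$. Hence $n\le W^{\kappa+2\gamma}$ for large $\ell$, and the reduction takes polynomial time. It also follows that
$$W\ge n^{1/(\kappa+2\gamma)}\ge n^{1/\kappa-2\gamma}\ge n^{1-1/r-\varepsilon}.$$
The top copy of $H$ contains an AND gate, which has at least $W$ paths. Thus $W\le n$.

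If $\varphi$ is satisfiable, Lemma 5(a) gives a derivation of length at most $(D+1)W^{2\gamma}$. By Lemma 6, $\mathrm{OPT}\le W^{3\gamma}\le n^\varepsilon$ for large $\ell$.

If $\varphi$ is unsatisfiable, Lemmas 5(b) and 7 give $\mathrm{OPT}\ge W$, and the default edge attains this value. □

The theorem also limits agents that never compute OPT. An agent is *polynomial-time* if it chooses each action, possibly at random, in time polynomial in the instance and its history.

**Corollary 1** *Fix $r\ge2$ and $0<\varepsilon<1/2$. Consider disjoint paths with at most $r+2$ edges and at most $r$ uncertain edges each, and location-dependent sensing costs.*

*(a) Unless P = NP, no polynomial-time algorithm approximates OPT within $n^{1-1/r-\varepsilon}$.*

*(b) Unless NP = RP, no polynomial-time agent always has expected cost at most $n^{1-1/r-\varepsilon}\,\mathrm{OPT}$.*

*In particular, both statements hold with factor $n^{1-\varepsilon}$ on paths of $O(1/\varepsilon)$ edges.*

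**Proof:** Use Theorem 1 with $\varepsilon/3$. Part (a) is immediate.

For (b), sample the blockages and simulate the agent until it arrives or its cost exceeds $W/4$. This takes $O(nW)$ actions. If $\varphi$ is satisfiable, the agent's expected cost is at most $n^{1-1/r-2\varepsilon/3}\le W/16$ for large $n$. It then arrives within cost $W/4$ with probability at least $3/4$. If $\varphi$ is unsatisfiable, Lemma 7 bounds this probability by $1/4$. Thus $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies NP = RP.

For the last statement, apply (a) and (b) with $\varepsilon/2$ and $r=\lceil2/\varepsilon\rceil$. □

Small probabilities are not essential. Replace each uncertain edge of level $j$ by $aj\log_2\ell$ unit edges in series, each blocked with probability $1/2$ and cheaply sensed from the same posts. Lemma 7 is unchanged. Both $n$ and the bound of Lemma 6 grow by a factor $O(\log\ell)$, which the spare factor $W^\gamma$ absorbs. So the $n^{1-\varepsilon}$ bounds also hold when every uncertain edge has $p(e)=1/2$ and paths have $O(\log n)$ edges.

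## 4 Policy size

We now allow unlimited planning time and restrict the size of the result. A deterministic *policy graph* is a finite set of nodes with a start node. Each node specifies the agent's location and an action. The next node is determined by the current node and the resulting observation. Policy trees and tables indexed by belief states are special cases.

We need a communication bound of the kind proved in [Dershowitz *et al.*, 2021]. Let $(X_{ij})$ be a matrix of independent uniform bits with $r$ columns, where player $j$ knows column $j$. The players run a deterministic protocol, writing one bit at a time on a public board. The board determines who speaks next.

**Lemma 8** *If at most $\lambda$ bits are written, then with probability at most $8r\lambda2^{-r}$ there is a row that the final board certifies to be all ones.*

**Proof:** Let $\mu_{ij}=\mathbb E[2X_{ij}-1\mid\text{current board}]$. Given the board, the columns are independent, and writing a bit changes only the distribution of the speaker's column. Row $i$ is all ones with conditional probability $2^{-r}\prod_j(1+\mu_{ij})$.

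Say that row $i$ *activates* the first time $\sum_j|\mu_{ij}|\ge1$. A certified row must have activated. At activation, the columns other than the speaker's still have $\sum|\mu_{ij}|<1$, so the product above is at most $2e$. Hence
$$\Pr[\text{row }i\text{ is certified}]\le2e\,2^{-r}\,\Pr[\text{row }i\text{ activates}].$$

At activation we also have $\sum_j\mu_{ij}^2\ge1/r$. Each $\mu_{ij}$ is a martingale, so this sum is a nonnegative submartingale. By Doob's inequality, row $i$ activates with probability at most $r\sum_j\mathbb E[\mu_{ij}^2]$, where the values are taken at the final board.

Pinsker's inequality gives $\mathbb E[\mu_{ij}^2]\le2\ln2\cdot I(X_{ij};\text{board})$, with information measured in bits. The $X_{ij}$ are independent, so these mutual informations sum to at most $\lambda$. Summing over the rows gives the bound, since $4e\ln2<8$. □

**Theorem 2** *For infinitely many $n$ there is a disjoint-path instance with $n$ edges and location-dependent sensing costs on which every deterministic policy graph with $S$ nodes has expected cost*
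$$\Omega\!\left(\frac{n}{\log^4n\,\log(nS)}\right)\cdot\mathrm{OPT}.$$

**Proof:** Let $r$ grow, and put $W=2^r$. The instance has:

- a default edge of weight $W$;
- $r$ surely traversable paths $(s,u_j,t)$, with weights 1 and $W$;
- $r2^r$ *test paths* $(s,v_0,\dots,v_r,t)$ with unit weights.

On test path $i$, the edge $(v_{j-1},v_j)$ is traversable exactly when $X_{ij}=1$, and the two end edges are surely traversable. Sensing $(v_{j-1},v_j)$ from $u_j$ costs $1/n$. All other remote sensing costs $W$. Here $n=\Theta(r^22^r)$.

One policy visits every $u_j$, senses everything, and takes a clear test path if there is one. Hence $\mathrm{OPT}\le3r+3+We^{-r}\le3r+4$.

Now take a policy graph with $S$ nodes and finite expected cost. It terminates on every realization. Let
$$B=\frac{2^r}{16r\,(r+\lceil\log_2S\rceil)}.$$
The players simulate it for at most $B$ moves, stopping at $t$ or before any action of cost $W$.

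- When the agent steps from $s$ onto test path $i$, they write row $i$. All local observations on that path are then public.
- When it steps to $u_j$, player $j$ privately simulates the cheap sensing actions. That player then writes the name of the first node that prescribes any other action.

At most $B(r+\lceil\log_2S\rceil)$ bits are written. A run of cost at most $B<W$ reaches $t$ along a test path, so an all-ones row appears on the board. By Lemma 8, this has probability at most $1/2$. The expected cost is therefore at least $B/2$. Dividing by $3r+4$ proves the theorem. □

Thus polynomial-size policy graphs can lose a factor $\Omega(n/\log^5n)$, and a constant ratio can require $2^{\Omega(n/\log^4n)}$ nodes. Both ends are nearly tight. Trying the paths in order of length takes $O(n)$ nodes and has ratio $O(n)$. The belief-state table described in [Bnaya *et al.*, 2009] is optimal and has $2^{O(n)}$ entries.

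## 5 Discussion and future work

With location-dependent sensing costs, never sensing gives ratio $O(n)$ on disjoint paths, and no polynomial-time agent achieves $n^{1-\varepsilon}$ unless NP = RP. This covers the FSSN scheme of [Bnaya *et al.*, 2009] with any polynomial-time sensing rule, and any efficient replacement for its free-space planner. Better guarantees must therefore use some further structure of the instance, such as the form of the sensing costs.

Our instances prescribe freely which edges each post can see. The results do not cover the constant and distance-proportional costs used in that paper's experiments. It would be interesting to know how much of the hardness survives when visibility comes from geometry.

Two quantitative questions also remain. We do not know whether $1-1/r$ is the right exponent for each fixed $r$. Nor do we know whether the trade-off of Theorem 2 is tight between its two ends.

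## References

[Alekhnovich and Razborov, 2008] M. Alekhnovich and A. Razborov. Resolution is not automatizable unless W[P] is tractable. *SIAM Journal on Computing*, 38(4):1347–1363, 2008.

[Bnaya *et al.*, 2009] Z. Bnaya, A. Felner, and S. E. Shimony. Canadian traveler problem with remote sensing. In *IJCAI*, 2009.

[Dershowitz *et al.*, 2021] N. Dershowitz, R. Oshman, and T. Roth. The communication complexity of multiparty set disjointness under product distributions. In *STOC*, 2021.

[Dinur and Safra, 2004] I. Dinur and S. Safra. On the hardness of approximating label-cover. *Information Processing Letters*, 89(5):247–254, 2004.

[Fried *et al.*, 2013] D. Fried, S. E. Shimony, A. Benbassat, and C. Wenner. Complexity of Canadian traveler problem variants. *Theoretical Computer Science*, 487:1–16, 2013.

[Guruswami *et al.*, 2009] V. Guruswami, C. Umans, and S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *Journal of the ACM*, 56(4), 2009.

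[Guruswami *et al.*, 2026] V. Guruswami, B. Lin, X. Ren, and X. Zheng. On the approximability of parameterized minimum monotone satisfying assignment. arXiv:2607.06852, 2026.

[Hirt and Maurer, 2000] M. Hirt and U. Maurer. Player simulation and general adversary structures in perfect multiparty computation. *Journal of Cryptology*, 13(1):31–60, 2000.

[Kozachinskiy and Podolskii, 2020] A. Kozachinskiy and V. Podolskii. Multiparty Karchmer–Wigderson games and threshold circuits. In *CCC*, 2020. arXiv:2002.07444.

[Lee and Ornik, 2026] J. Lee and M. Ornik. Navigating in uncertain environments with heterogeneous visibility. arXiv:2603.03495, 2026.

[Marx, 2013] D. Marx. Completely inapproximable monotone and antimonotone parameterized problems. *Journal of Computer and System Sciences*, 79(1):144–151, 2013.

[Papadimitriou and Yannakakis, 1991] C. Papadimitriou and M. Yannakakis. Shortest paths without a map. *Theoretical Computer Science*, 84:127–150, 1991.

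[Umans, 1999] C. Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. In *FOCS*, 1999.

[Westphal, 2008] S. Westphal. A note on the $k$-Canadian traveller problem. *Information Processing Letters*, 106(3):87–89, 2008.
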